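# Placing Centers for Compact Stable Districts in Road Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable matching divides a road network into equal districts around given centers, with nodes and centers ranking each other by distance. We ask how compact these districts can be made by choosing the centers. Consider a connected undirected network with $n$ nodes and $k$ districts, where $k$ divides $n$. Let $\rho$ be the smallest radius of any equal districting, stable or not, and let $L$ be the length of the longest edge. We show that some $k$ distinct nodes give stable districts of radius $O((\rho+L)(\sqrt k+k^2/n))$. If centers may share a node, radius $O((\rho+L)\sqrt k)$ can be achieved in polynomial time. We also show that there are paths with $\rho,L=\Theta(1)$ on which every choice of center nodes gives stable radius $\Omega(\sqrt k)$. Thus, when $L=O(\rho)$ and $k\le n^{2/3}$, the worst-case cost of stability under the best placement is a factor of $\Theta(\sqrt k)$ in the radius.

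## 1 Introduction

A planner who divides a region among schools or polling places has to decide where the facilities go and whom each one serves. Eppstein, Goodrich, Korkmaz, and Mamano [7] proposed making the second decision by stable matching. The population is the set of nodes of a road network, each facility is a *center* with a quota, and both sides prefer nearby partners. They motivate this rule in part by the compactness of its districts, and they take the centers as given.

Stability alone does not make districts compact, since the last center to fill may have to take nodes from the far end of the network. One might blame this on the placement of the centers. We therefore ask: *if a network can be divided into compact equal districts, can the centers be placed so that the stable districts are compact too?*

Throughout, $G=(V,E)$ is a connected undirected graph with positive edge lengths and $n=kq$ nodes. We write $d$ for shortest-path distance, $B(v,r)$ for the set of nodes within distance $r$ of $v$, and $L$ for the largest edge length. A *districting* consists of $k$ centers, located at nodes, and an assignment of all the nodes to them, $q$ to each. The *radius* of a center is its distance to the farthest node assigned to it. The radius of a districting is the largest radius of a center, and $\rho$ is the minimum radius of a districting.

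A node $u$ and a center $c$ form a *blocking pair* if $u$ is strictly closer to $c$ than to its own center, and $d(c,u)$ is less than the radius of $c$. A districting without blocking pairs is *stable*. To break ties, we fix any total order of the pairs (center location, node) that is consistent with distance. Each placement of centers then has exactly one districting that is stable for this order [7], which we call *its* stable districting.

**Definition (Stable center placement problem).** Given $G$ and $k$, place $k$ centers so as to minimize the radius of their stable districting. The centers must be distinct nodes, except in the *shared* version, where one node may host several centers.

### 1.1 New Results

The diameter of $G$ is $O((\rho+L)k)$, so every placement achieves that radius. We will see that centers admitting a districting of radius $O(\rho)$ can do this badly. The best placement is better by a square root.

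**Theorem 1.** *For every $G$ as above and every tie-breaking order, there are $k$ distinct nodes whose stable districting has radius*
$$O\big((\rho+L)(\sqrt k+k^2/n)\big).$$
*In the shared version, a placement with radius $O((\rho+L)\sqrt k)$ can be found in polynomial time.*

The constants are absolute, and $G$ need not be planar. The factor $\sqrt k$ is necessary even on a single road. It remains necessary if we give the planner any finite set of additional roadside locations, fixed in advance of the population.

**Theorem 2.** *For all $k\ge1$ and $q\ge2$, and every finite $X\subset\mathbb R$, there is a path with $kq$ nodes on the real line, with $L<2$ and $1/4<\rho<2$, that has the following property. Every stable districting whose centers lie at nodes or at points of $X$, shared or not, has radius at least $\lfloor\sqrt k/1024\rfloor-1/4$.*

Hence, among networks with $L\le8\rho$, the worst ratio of the best stable radius to $\rho$ is $\Theta(\sqrt k)$. This holds for distinct centers when $k\le n^{2/3}$, and for shared centers whenever $q\ge2$.

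The exponent comes from remainders. A region whose population is not a multiple of $q$ must pass its surplus to a neighbor, and stability lets the surplus move only along assignments of increasing length. Lengths $1,2,\dots,R$ carry it a distance of about $R^2$, and it may have to travel a distance of $k$. The proofs turn this into three steps.

- On a road with randomly spaced towns, we show that the lengths must grow by a constant per step on average.
- In an arbitrary network, we sweep the remainders toward a root through slabs of increasing thickness. An averaging argument finds slab boundaries at which few remainders have to be passed on.
- We use Sperner's lemma to decide how many distinct centers to open in each part of a slab.

### 1.2 Prior Related Work

Stable matching is due to Gale and Shapley [9]. Distance-based stable regions were studied in Euclidean space by Hoffman, Holroyd, and Peres [12] and by Barequet et al. [2], in pixel grids by Eppstein, Goodrich, and Mamano [8], and in graphs in [7]. Both [7] and [8] raise the choice of centers as a possible way to obtain connected districts, and [8] experiments with a $k$-means heuristic for improving compactness. We know of no earlier worst-case analysis of the best placement.

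When both sides of the matching are given, the cost of stability is understood. Reingold and Tarjan [16] showed that greedy matching of $n$ points in a metric space can exceed the minimum total length by a factor of $\Theta(n^{\log_2(3/2)})$. Emek, Langner, and Wattenhofer [6] obtained the same tight bound for stable matchings, including bipartite ones. Holroyd et al. [13] bound stable matching distances for random points. None of these settings lets a planner choose one side.

Without stability, choosing the centers is the capacitated $k$-center problem, which has constant-factor approximations [14]. Cohen-Addad, Klein, and Young [4] obtain balanced convex districts from power diagrams, also without requiring stability. Aziz et al. [1] place a capacitated facility that serves its closest clients first, but they study incentives for a single facility on an interval.

Several of our tools are borrowed. Counting chains of monotone distances in a random point set is a technique from [5, 11]. Lemma 3 is a standard monotonicity property of stable matching [10, 12]. Sperner's lemma is a familiar tool in fair division [17]. The recurrence in Lemma 11 has the form of Chirikov's standard map [3], and we use the discrete analogue of its area preservation.

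## 2 Building a stable districting in stages

For a collection $C$ of centers and a set $U\subseteq V$, let $\mathrm{Greedy}(C,U)$ be the following procedure. It scans the pairs $(c,u)\in C\times U$ in the fixed order, and lets $c$ *take* $u$ if $u$ is still free and $c$ has fewer than $q$ nodes. Centers that share a node are scanned consecutively. This is the circle-growing rule of [7].

If $c$ does not take $u$, then at that moment either $u$ has a center it prefers or $c$ is full of nodes it prefers. In particular:

$$\text{if } u\in U \text{ stays free, then every } c\in C \text{ is full and has radius at most } d(c,u). \tag{1}$$

**Lemma 3.** *If $C\subseteq C'$, then $\mathrm{Greedy}(C',U)$ takes every node that $\mathrm{Greedy}(C,U)$ takes.*

*Proof.* Run the two scans together. We claim that, at all times, each node taken in the $C$-run is taken in the $C'$-run, and each $c\in C$ has at least as much room in the $C'$-run.

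A pair with $c\notin C$ preserves the claim, so let $c\in C$. If $c$ takes $u$ in the $C$-run, then $c$ has room in the other run. There $u$ is either already taken or is taken now, and the claim persists. If $c$ takes $u$ only in the $C'$-run, then $u$ was free in both runs. So $c$ is full in the $C$-run, and the claim again persists. ∎

**Lemma 4.** *Let $U_1=V$. Suppose that, for $i=1,2,\dots$, $\mathrm{Greedy}(C_i,U_i)$ fills all its centers and leaves the set $U_{i+1}$ free, and that the last stage leaves nothing. Suppose also that each node is strictly closer to its center than to every center of a later stage. Then the combined assignment is the stable districting of the union of the $C_i$.*

*Proof.* Let $u$ be taken in stage $i$, and let $c\in C_j$ be another center. If $j>i$, then $u$ prefers its own center. If $j\le i$, then $u\in U_j$ and stage $j$ scanned the pair $(c,u)$. So $u$ prefers its own center, or $c$ prefers all of its nodes to $u$. ∎

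In a single stage, we want to take all the free nodes in some given balls and leave no center partly filled. The next lemma shows that a reserve of about $q$ nodes per ball is enough, however many centers the balls require.

**Lemma 5.** *Let $U\subseteq V$ and $\varphi\ge0$. Let $S$ be a set of $N\ge1$ nodes, called sites, each with two radii $a_s,b_s\ge0$. Put $W=U\cap\bigcup_{s\in S}B(s,a_s+2\varphi)$. Suppose that, for every site $s$,*

*(a) $B(s,b_s)$ contains more than $Nq$ nodes of $U\setminus W$, and*

*(b) $|B(s,\varphi)|\ge |W|/q+N+1$.*

*Then there is a set $C$ of distinct nodes such that $\mathrm{Greedy}(C,U)$ fills all its centers and takes all of $U\cap\bigcup_s B(s,a_s)$. Moreover, each $c\in C$ has a site $s$ such that $d(c,s)\le\varphi$ and $c$ has radius at most $b_s+\varphi$.*

*In the shared version, (b) is unnecessary and $C$ can be found in polynomial time.*

*Proof.* We start with the shared version. Scan $S\times U$ in order. Let $s$ take a free node $u$ if $d(s,u)\le a_s$, or if the number of nodes $s$ has taken is not a multiple of $q$. This takes all of $U\cap\bigcup_sB(s,a_s)$.

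Each site takes fewer than $q$ nodes beyond distance $a_s$, so fewer than $Nq$ nodes outside $W$ are taken. By (a), each $B(s,b_s)$ retains a free node of $U$. Hence $s$ stops by distance $b_s$, with $m_sq$ nodes for some integer $m_s$. If we open $m_s$ centers on each $s$, then Greedy makes the same decisions.

Now require distinct centers. Let $K=\lfloor|W|/q\rfloor+1$. For a nonnegative integer vector $m=(m_s)$ with sum at most $K+N$, define $C(m)$ as follows. The sites act in a fixed order, and $s$ becomes the *owner* of its $m_s$ nearest nodes that have no owner yet. Then $C(m)$ is the set of owned nodes. By (b), each of them is within $\varphi$ of its owner.

If $m\le m'$ coordinatewise, then $C(m)\subseteq C(m')$. This follows by induction over the sites: if $A\subseteq A'$, a node among the $m_s$ nearest outside $A$ is either in $A'$ or among the $m'_s$ nearest outside $A'$.

Label the integer points of the simplex $\{m\ge0:\sum_s m_s\le K\}$. If some center takes a node outside $W$ in $\mathrm{Greedy}(C(m),U)$, label $m$ with the owner of one such center. Otherwise label it $0$. Label $s$ implies $m_s>0$. Label $0$ implies $K-\sum_s m_s>0$, because $K$ centers take $\min(Kq,|U|)>|W|$ nodes.

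Sperner's lemma states that, if each vertex of a triangulated simplex is labeled by one of its positive barycentric coordinates, then some cell carries every label. We apply it to the standard triangulation [15], whose vertices are the integer points, and in which the vertices of a cell differ by at most one in each coordinate. Let $m^*$ be the coordinatewise maximum of the vertices of a fully labeled cell, and set $C=C(m^*)$.

At the vertex labeled $s$, a center within $\varphi$ of $s$ has radius greater than $a_s+\varphi$. By (1), all of $U\cap B(s,a_s)$ is taken there. By Lemma 3, it is also taken by $C$.

At the vertex labeled $0$, only nodes of $W$ are taken, so all centers are full. The set $C$ takes those same nodes and has at most $N$ more centers. It therefore takes at most $Nq$ nodes outside $W$. By (a), each $B(s,b_s)$ retains a free node of $U$. By (1), all centers of $C$ are full, and those owned by $s$ have radius at most $b_s+\varphi$. ∎

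## 3 A road with no compact stable districts

We now prove Theorem 2. Choose $\xi_0,\dots,\xi_k$ independently and uniformly from $[0,1/2]$, and put *town* $i$ at the point $p_i=i+\xi_i$. Let
$$A=2^{17},\qquad R=\lfloor\sqrt k/1024\rfloor,\qquad m=AR.$$
If $R=0$ the radius bound is trivial, so we assume $R\ge1$ in proving it.

Consider a sequence of distinct towns $i_0,\dots,i_m$ with $i_0\in\{0,k\}$, and write $D_j=|p_{i_j}-p_{i_{j-1}}|$. Call it a *relay* if there is a set $I\subseteq\{1,\dots,m\}$ such that $\sum_{j\in I}D_j<R$, while the remaining $D_j$ are strictly increasing and less than $2R$.

**Lemma 6.** *With positive probability, there is no relay.*

*Proof.* We first count the sequences that could be relays for some outcome of the $\xi_i$. Put $\gamma_j=|i_j-i_{j-1}|\ge1$. Since $|D_j-\gamma_j|\le1/2$, we have $\gamma_j\le2D_j$, and so $|I|\le\sum_{j\in I}\gamma_j<2R$. The sequence is determined by:

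- its start, its step directions, and the set $I$, with $2^{2m+1}$ choices;
- the partial sums of the $\gamma_j$ for $j\in I$, with at most $2^{2R}$ choices;
- the nondecreasing integers $\lfloor D_j\rfloor<2R$ for $j\notin I$, with at most $2^{m+2R}$ choices;
- the values $\gamma_j-\lfloor D_j\rfloor\in\{0,1\}$ for $j\notin I$, with at most $2^m$ choices.

This gives at most $2^{4m+4R+1}\le2^{5m}$ candidate sequences.

In a relay, at least $m-1-4R$ indices $j\ge2$ have both $j-1$ and $j$ outside $I$. Their increments $D_j-D_{j-1}$ are positive and sum to less than $2R$, so fewer than $m/4$ of them exceed $8/A$. Thus at least $m/2$ indices satisfy
$$0<D_j-D_{j-1}\le 8/A. \tag{2}$$

Fix a candidate sequence and a set of $m/2$ indices, and reveal the towns in the order of the sequence. Given the earlier towns, (2) confines $\xi_{i_j}$ to an interval of length $8/A$, which has probability at most $16/A=2^{-13}$. A relay therefore exists with probability at most $2^{5m}\cdot2^m\cdot2^{-13m/2}<1$. ∎

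Call the points of $X\cup\{p_0,\dots,p_k\}$ *locations*. Almost surely, no location is equidistant from two towns, and no town is equidistant from two locations. Fix an outcome with these properties and with no relay. Choose $0<\eta<1/4$ so that each of these pairs of unequal distances differs by more than $2\eta$.

Give town $0$ one node, town $k$ exactly $q-1$ nodes, and every other town $q$ nodes. Place the nodes of town $i$ at distinct points of $[p_i,p_i+\eta]$, and join consecutive nodes to form a path.

Each edge, and each block of $q$ consecutive nodes, spans a distance of less than $2$. So $L<2$ and $\rho<2$. The node of town $0$ is more than $1/4$ from every other node, so $\rho>1/4$.

As an illustration, put a center on the last node of each of the towns $0,\dots,k-1$. These centers admit a districting of radius less than $2$. In their stable districting, however, towns $1,\dots,k-1$ fill their own centers, and town $k$ is assigned to town $0$, about $k$ away.

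Now take any stable districting as in Theorem 2. A center at a node of town $i$ is given location $p_i$, and any other center is given its own point of $X$. Form a bipartite graph $\Gamma$ between locations and towns. Join $y$ to town $i$ if a center with location $y$ serves a node of that town, and give this edge length $|y-p_i|$. This length is within $\eta$ of the distance from any center with location $y$ to any node of town $i$.

**Lemma 7.** *The graph $\Gamma$ has a simple path from town $0$ to town $k$. Along it, the edge lengths strictly increase up to their maximum and then strictly decrease.*

*Proof.* The towns of any component of $\Gamma$ have a total population divisible by $q$. Hence the component of town $0$ contains town $k$. Take a simple path between them. Consecutive edge lengths on it differ by more than $2\eta$.

Suppose that an edge of the path, from location $y$ to town $i$, is shorter than both its neighbors. The neighbor at $y$ gives a center $c$ with location $y$ and radius greater than $|y-p_i|+\eta$. The neighbor at town $i$ gives a node $u$ of that town whose center is farther than $|y-p_i|+\eta$ from it. Then $(u,c)$ is a blocking pair. So the lengths have no interior local minimum. ∎

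*Proof of Theorem 2.* Suppose the radius is less than $R-1/4$. Then every edge of $\Gamma$ is shorter than $R$. The path of Lemma 7 spans a distance of at least $k-1/2\ge4AR^2$, so it has at least $4m$ edges. Starting from one of its ends, its first $2m$ edges have lengths $e_1<\dots<e_{2m}<R$.

These edges visit distinct towns $i_0,\dots,i_m$. Because everything lies on a line, each $D_j$ equals $e_{2j}+e_{2j-1}$ or $e_{2j}-e_{2j-1}$. Values of the first kind are increasing and less than $2R$. Values of the second kind sum to less than $R$. The towns form a relay, a contradiction. ∎

## 4 Sweeping the network

We turn to Theorem 1. Let $\lambda\ge L$ be the smallest number such that every ball of radius $\lambda$ has at least $q$ nodes. A ball of radius $2\rho$ contains an entire district of an optimal districting, so $\lambda\le\max(L,2\rho)$. We rescale so that $\lambda=1$.

Fix a root $o$ and a shortest-path tree. The *height* of a node is $h(v)=d(o,v)$. A *descending path* is a subpath, possibly a single node, of a tree path toward $o$. We write $\ell(P)$ for the length of a path $P$.

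**Lemma 8.** *Let $Q$ be a shortest path that starts at $v$ and has length at least $3(j-1)$, for an integer $j\ge1$. Then at least $jq$ nodes are both within distance $1$ of a node of $Q$ and within distance $3j-1$ of $v$. Consequently, $|B(v,3j)|\ge\min(n,jq)$ for all $v$ and $j$, and all distances are less than $3k$.*

*Proof.* For $i=0,\dots,j-1$, take the first node of $Q$ at distance at least $3i$ from $v$. Its distance from $v$ is less than $3i+1$. These nodes are more than $2$ apart, so their unit balls are disjoint, which proves the first claim. If no such path starts at $v$, then $B(v,3j)=V$. Finally, a distance of $3k$ or more would give $(k+1)q>n$ nodes. ∎

### 4.1 Choosing the slabs

We first summarize the tree by a small family of paths.

**Lemma 9.** *There is a family $\mathcal P$ of at most $k$ descending paths, of total length at most $3k$, such that every descending path $Q$ has a node within distance $2$ of a node of some $P\in\mathcal P$ with $\ell(P)\ge\ell(Q)$.*

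*Proof.* Repeatedly add a longest descending path whose nodes are all at distance greater than $2$ from the nodes of the paths already chosen. Stop when none remains. Given $Q$, consider the first chosen path that comes within distance $2$ of it. At that step $Q$ was still eligible, so the chosen path is at least as long.

The unit neighborhoods of the chosen paths are disjoint. Lemma 8 gives $\sum_P(\lfloor\ell(P)/3\rfloor+1)\le k$, which implies both size bounds. ∎

Let $R$ be a positive integer, to be fixed shortly. For an integer $z$, let $\pi(z)$ count the paths $P\in\mathcal P$ that have a node with height within $260\,\ell(P)$ of $z$. Let $n_z$ count the nodes with height within $3R$ of $z$. Define the *load* of $z$ by
$$f(z)=8+\pi(z)+\lceil n_z/q^2\rceil .$$
The term $\pi(z)$ will bound the number of sites needed because of a slab boundary near $z$. The last term provides room for distinct centers.

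A path $P$ contributes to $\pi(z)$ for at most $521\ell(P)+1$ values of $z$. A node contributes to $n_z$ for at most $6R+1$ values. Hence
$$F:=\sum_{0\le z<3k+7R}f(z)=O(k+R+Rk/q).$$
We can therefore fix $R=O(\sqrt k+k/q)$ with $R^2\ge384F$ and $R\ge3\lceil k/q\rceil$.

Each slab will have to be thicker than the preceding one, by an amount proportional to the load. We cannot choose each boundary separately at a height of small load, because one boundary constrains all the later ones. Instead we average over entire sequences of boundaries.

**Lemma 10.** *The map $\Phi(x,\Delta)=(x-\Delta',\Delta')$, where $\Delta'=\Delta+192f(x)$, is injective on $\mathbb Z^2$.*

*Proof.* The sum of the two output coordinates is $x$, and then $\Delta=\Delta'-192f(x)$. ∎

**Lemma 11.** *There are integers $x_0\in[3k+6R,\,3k+7R)$ and $\Delta_0\in[R,2R)$ such that the sequence $(x_i,\Delta_i)=\Phi^i(x_0,\Delta_0)$ satisfies*
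$$192\sum_{i:\,x_i\ge0}f(x_i)\le R. \tag{3}$$

*Proof.* There are $R^2$ starting states. After one or more steps, the first coordinate is below $3k+6R$, so no sequence returns to a starting state. By Lemma 10, the states of all $R^2$ sequences are distinct.

Call a state *active* if $x_i\ge0$ and $\Delta_i<3R$. If a sequence violates (3), then the sum of $192f(x_i)$ over its active states exceeds $R$. This is immediate if all its states with $x_i\ge0$ are active. Otherwise, that sum is $\Delta_j-\Delta_0>R$, where $j$ is the first index with $\Delta_j\ge3R$.

Each value of $x$ occurs in at most $2R$ active states in total. If every sequence violated (3), we would have $R^3<192\cdot2R\cdot F$, contrary to the choice of $R$. ∎

Fix such a sequence, and let $t$ be the last index with $x_t\ge6R$. By (3), we have $R\le\Delta_i<3R$ for $i\le t+1$, so $x_t<9R$. Define
$$f_i=f(x_i),\qquad y_i=x_i-64f_i\qquad(0\le i\le t),$$
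$$w_i=f_{i-1}+f_i,\qquad g_i=(y_{i-1}-y_i)/2\qquad(1\le i\le t).$$
*Slab* $i$ consists of the nodes with $y_i\le h(u)<y_{i-1}$. We have $2g_i=\Delta_i-64f_{i-1}+64f_i$, and (3) gives $64f_i\le R/3$. Therefore
$$y_0>3k,\qquad y_t\ge5R,\qquad 16\le w_i\le R/192,\qquad R/3\le g_i\le5R/3. \tag{4}$$

The shift from $x_i$ to $y_i$ spreads each increase in thickness over three consecutive slabs:
$$g_{i+1}-g_i=32(f_{i-1}+f_i+f_{i+1}).$$
Summing, for $1\le i<j\le t$, we get
$$g_j-g_i\ge32(f_{i-1}+\dots+f_j)>29w_i+3w_j. \tag{5}$$

### 4.2 Covering a slab

We cover each slab by a few balls that reach only slightly below it. Their sites lie at or below its middle height, which keeps them away from the preceding slab.

**Lemma 12.** *Every nonempty slab $i$ is covered by balls $B(s,a_s)$, for $s$ in a set $S_i$ of nodes, such that*
$$h(s)\le y_i+g_i,\qquad a_s=h(s)-y_i+w_i\ge0,\qquad |S_i|\le\pi(x_{i-1})+\pi(x_i).$$

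*Proof.* For $P\in\mathcal P$, follow the tree from the highest node of $P$ toward $o$. Let $s_P$ be the first node with height at most $y_i+g_i$.

Let $u$ be in the slab, and put
$$\delta=\min\{h(u)-y_i,\ y_{i-1}-h(u)\},\qquad \sigma=\delta+w_i\ge16.$$
By (4), there is a descending path from $u$ with length in $[\sigma/4,\sigma/4+1)$. Lemma 9 gives a path $P\in\mathcal P$ with $\ell(P)\ge\sigma/4$ and a node $v\in P$ with $d(u,v)\le\sigma/4+3$. Add $s=s_P$ to $S_i$.

We check that $d(s,u)\le a_s$. The nodes $s$ and $v$ lie on one tree path to $o$, so $d(s,v)=|h(s)-h(v)|$. If $h(v)\le h(s)$, then
$$a_s-d(s,v)=h(v)-y_i+w_i\ge\sigma-d(u,v).$$
Otherwise $s$ is not the highest node of $P$, so $h(s)>y_i+g_i-1$. In that case
$$a_s-d(s,v)>y_{i-1}-h(v)+w_i-2\ge\sigma-d(u,v)-2.$$
In both cases, $a_s-d(s,u)\ge\sigma-2d(u,v)-2\ge\sigma/2-8\ge0$.

To count the sites, choose $j\in\{i-1,i\}$ with $|h(u)-y_j|=\delta$. Then
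$$|h(v)-x_j|\le\sigma/4+3+\delta+64f_j\le65\sigma\le260\,\ell(P).$$
So $P$ is counted by $\pi(x_{i-1})$ or by $\pi(x_i)$, and each path supplies at most one site. ∎

### 4.3 Sweep algorithm

**Algorithm 1.** Sweep algorithm

**Input:** a network with $n=kq$ nodes, scaled so that $\lambda=1$.

**Output:** $k$ centers and their stable districting.

1. Construct the paths of Lemma 9 and the slabs given by Lemma 11. Set $U_1=V$.
2. For $i=1,\dots,t$:
   1. If slab $i$ is empty, let $C_i=\emptyset$. Otherwise, obtain $S_i$ and the radii $a_s$ from Lemma 12. Then obtain $C_i$ from Lemma 5, with $U=U_i$, $\varphi=3w_i$, and $b_s=a_s+9w_i$.
   2. Run $\mathrm{Greedy}(C_i,U_i)$, and let $U_{i+1}$ be the set of nodes it leaves free.
3. Open $|U_{t+1}|/q$ centers at distinct nodes of $B(o,R)$, and run Greedy with them on $U_{t+1}$.

**Lemma 13.** *The hypotheses of Lemma 5 hold whenever Algorithm 1 uses it. Stage $i\le t$ has the following properties.*

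1. *Its centers are full and have radius at most $g_i+13w_i$.*
2. *Its centers have heights between $y_i-4w_i$ and $y_i+g_i+3w_i$.*
3. *Every node it takes has height at least $y_i-16w_i$.*
4. *Every node it leaves free has height less than $y_i$.*

*Proof.* We use induction on $i$. All nodes of $U_i$ have height less than $y_{i-1}$, by Property 4 or, for $i=1$, by Lemma 8. By Property 3 and (4), the nodes taken earlier have height at least $y_{i-1}-R/12>y_i$. So $U_i$ contains every node of height less than $y_i$. If the slab is empty, there is nothing more to prove.

Otherwise, write $y=y_i$, $w=w_i$, and $N=|S_i|$. Lemma 12 and the definition of load give
$$w\ge N+16+n_{x_i}/q^2. \tag{6}$$
Since $a_s+2\varphi=h(s)-y+7w$, every node of $W$ has height at least $y-7w$.

For hypothesis (a), descend from a site $s$ to the first node $z$ of height less than $y-7w-1$. As $h(s)\ge y-w$, we have $h(z)\ge y-7w-2$, which exceeds $3N$ by (4) and (6). Apply Lemma 8 with $j=N+1$ to the tree path from $z$ to $o$. It gives $(N+1)q$ nodes of height less than $y-7w$, which therefore lie in $U_i\setminus W$. Their distance from $s$ is at most
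$$(h(s)-y+7w+2)+(3N+2)\le h(s)-y+10w=b_s.$$

For hypothesis (b), the heights in $W$ lie in $[y-7w,\,y_{i-1})$, and so are within $3R$ of $x_i$. Thus $|W|\le n_{x_i}$, and (6) gives $wq\ge|W|/q+N+1$. By (a), we also have $n\ge|W|+Nq+1$. Since $|B(s,3w)|\ge\min(n,wq)$, hypothesis (b) follows.

Lemma 5 now shows that all centers are full and that the free part of the slab is taken, which proves Property 4. Each center is within $3w$ of a site $s$ with $y-w\le h(s)\le y+g_i$, and has radius at most $h(s)-y+13w$. This proves Properties 1 and 2. The nodes it takes are within $h(s)-y+16w$ of $s$, which proves Property 3. ∎

*Proof of Theorem 1.* All centers of stages $1,\dots,t$ are full, so $q$ divides $|U_{t+1}|$, and the algorithm opens exactly $k$ centers. By Lemma 8 and $R\ge3\lceil k/q\rceil$, the ball $B(o,R)$ has at least $k$ nodes. Hence Step 3 is possible.

Let $i<j\le t$. By Property 2 and (5), a center of stage $j$ has height at most
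$$y_j+g_j+3w_j=y_{j-1}-g_j+3w_j<y_i-g_i-29w_i.$$
The centers of Step 3 have height at most $R$, which by (4) is also less than $y_i-g_i-29w_i$.

By Property 2, all these later centers are distinct from those of stage $i$. By Property 3, they are at distance greater than $g_i+13w_i$ from every node taken in stage $i$. By Property 1, each such node is strictly closer to its own center. Lemma 4 shows that the output is the stable districting of its centers.

The centers of stages $1,\dots,t$ have radius less than $2R$. The nodes of $U_{t+1}$ have height less than $y_t<9R$, so the centers of Step 3 have radius less than $10R$. In the original scale, the radius is at most
$$10\lambda R=O\big((\rho+L)(\sqrt k+k^2/n)\big).$$

For the shared version, omit the term $\lceil n_z/q^2\rceil$ from the load, since it was used only for hypothesis (b). Put all the centers of Step 3 on $o$, which removes the requirement $R\ge3\lceil k/q\rceil$. Now $F=O(k+R)$, so we may take $R=O(\sqrt k)$.

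Every step then takes polynomial time. We compute $\lambda$ from shortest paths, without knowing $\rho$. Lemma 9 chooses among $O(n^2)$ paths, Lemma 11 tries $R^2=O(k)$ starting states, Lemma 12 is explicit, and the shared case of Lemma 5 is a single scan. ∎

## 5 Conclusions

We have determined, up to a constant factor, how much compactness stable districting loses in the worst case when its centers are placed optimally. For networks with edges of length $O(\rho)$, the loss is $\Theta(\sqrt k)$, provided that $k\le n^{2/3}$ or that centers may share nodes. In particular, no rule for choosing center nodes can guarantee a constant factor. Several questions remain.

- Can the term $k^2/n$ be removed for distinct centers? Can those centers be found in polynomial time? Our use of Sperner's lemma proves only that they exist.
- What is the worst ratio to $\rho$ when edges may be much longer than $\rho$?
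- What happens if centers may be placed at arbitrary points along edges, after the population is known? Theorem 2 does not cover this case. On a path, the midpoints of consecutive blocks of $q$ nodes make those blocks stable, but this argument does not extend to general networks.
- How does the best stable radius depend on $\varepsilon$ if district populations may deviate from $q$ by a factor of $1\pm\varepsilon$?
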